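# Converse Bounds for the Two-Way Relay Channel with a Dither of Finite Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Smirani, Kamoun, Sarkiss, Zaidi and Duhamel obtained rates for the half-duplex Gaussian two-way relay channel with Gaussian codebooks at the terminals and a dithered lattice quantizer at the relay. We ask whether other codebooks, or other processing of the dithered signal, can do better. The dither is Gaussian with finite power. It is known to the decoders, but the terminal encoders cannot use it and the relay cannot remove it.

For a fixed time division, we prove that compress-and-forward gives the largest possible rate in a given direction under two conditions: its end-to-end SNR is at least 1000, and the dither power is at least 120 times its effective noise power. For equal downlinks, when the conditions hold for both users at the operating point of Smirani et al., we determine the whole capacity region. For modulo-lattice dithers, the converse bounds hold from an end-to-end SNR of 30. The main tool is a sharp, dimension-free bound on mutual information in terms of Fisher information, for an arbitrary input under a Gaussian shift of finite power.

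**Index Terms:** Compress-and-forward, converse, dither, Fisher information, lattice codes, two-way relay channel.

## I. Introduction

In the Two-Way Relay Channel (TWRC), terminals T₁ and T₂ transmit simultaneously to a relay, which then broadcasts to both. If the terminals align their codewords on a lattice, the relay can decode a sum of codewords and approach the cut-set bound [2], [3]. The Compress-and-Forward (CF) schemes of Smirani et al. [1] need no alignment. Their relay adds a dither, quantizes and bins, and the terminals use Gaussian codebooks. The authors close by suggesting lattice codes at the terminals as well.

This paper studies how far the rates of [1] can be improved while the dither remains in place. We allow any codebooks, and any map from the dithered signal to the relay's transmission. The map may depend on the codebooks. The dither need not hide the codewords: it may be far weaker than they are, so that the relay can still learn most of their content. Nevertheless, a dither exceeding the effective noise by a fixed factor makes CF exactly optimal at high SNR.

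The one-way version of this model is a two-hop channel with interference known at the destination. Song and Devroye [4] approach its capacity to within half a bit. Aguerri and Gündüz [5] give an expression with auxiliary variables for channels with state known at the destination. In the Gaussian case they evaluate it with jointly Gaussian variables, which gives the better of decode-and-forward and CF. To our knowledge, optimality of that choice was not known in the regime treated here. We do not use their expression. Converses for oblivious relays [6], [7] assume randomized codebooks that make the inputs memoryless, whereas our codebooks are arbitrary.

Our converse rests on the inequality
$$I(X;V\mid T)\le \tfrac n2\log(1+Sj)\qquad\text{if } Sj\ge1000,\ Lj\ge120 .$$
Here $X$ is any input of power $S$, $T$ is a Gaussian shift of power $L$, and $V$ is a noisy observation of $X+T$ with average Fisher information at most $j$ per dimension. For Gaussian $X$ this follows from Efroimovich's inequality [8]. Aras et al. [9] obtain a bound with a larger right side for log-concave $X$. Without the shift, no such bound holds for general $X$, since the Fisher information can be negligible on the support of $X$. The limit $L=\infty$ corresponds to a functional isolated by Liu [10], who shows that Gaussian laws need not maximize it at low SNR. For finite $L$, the input is also correlated with the posterior error, and the relay can exploit its structure. Controlling this effect is the main step below.

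The proof uses a stability estimate for the logarithmic Sobolev inequality (LSI). Related estimates hold under a Poincaré inequality [11] or an exponential moment condition [12]. Describing near-extremizers by Gaussian mixtures is an idea of Eldan, Lehec and Shenfeld [13]. Comparing entropies through Wasserstein distances in a converse follows Polyanskiy and Wu [14].

Section II gives the model. Section III finds the largest rate in each direction. Section IV treats equal downlinks and modulo dithers. Section V gives examples, and Section VI concludes.

**Notations:** Logarithms are natural unless bits are specified, and $\mathsf C(x)=\frac12\log(1+x)$. The Euclidean norm is $|\cdot|$, and $\|A\|^2=\mathbb E|A|^2$. The symbol $G_s$ denotes an $\mathcal N(0,sI)$ vector, independent of whatever it is added to. The distance $W_2$ between random vectors is the Wasserstein distance between their laws.

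## II. System Model

We absorb the channel gains into the powers and assume the following.

- **a.1** There is no direct link. The $n$ channel uses form a multiple-access phase of length $n_1=\alpha n$ and a broadcast phase of length $n_2=(1-\alpha)n$. The fraction $\alpha\in(0,1)$ is fixed, and $\kappa=(1-\alpha)/\alpha$.
- **a.2** The messages are independent and uniform. Terminal T$_i$ maps its message to $X_i\in\mathbb R^{n_1}$, with $\|X_i\|^2\le n_1S_i$.
- **a.3** The relay has access to
$$Y=X_1+X_2+T+Z,\qquad T\sim\mathcal N(0,LI),\quad Z\sim\mathcal N(0,I),$$
and to a random seed $\Omega$. The messages, $T$, $Z$ and $\Omega$ are independent. The relay sends any function $X_R$ of $(Y,\Omega)$ with $\|X_R\|^2\le n_2$.
- **a.4** Terminal T$_i$ receives $Y_i=\sqrt{s_i}X_R+Z_i$, with independent standard Gaussian noise. It decodes from $Y_i$, its own message, $T$ and $\Omega$. We put $C_i=\mathsf C(s_i)>0$.

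The rate from T₁ to T₂ is $R_{12}$, and the reverse rate is $R_{21}$. The capacity region is the closure of the set of pairs achievable with vanishing average error probability.

A relay is *modulo-dithered* if instead $T$ is uniform on a fundamental cell of some lattice $\Lambda$, and $X_R$ depends on $Y$ only through $Y\bmod\Lambda$. Such a relay can be simulated under a.3 for every $L$. Indeed, the seed can supply a uniform dither, which remains uniform modulo $\Lambda$ after a Gaussian shift.

Both encoders of [1] are of this kind, up to relabeling. Their dither is uniform on a cell of $\Lambda_1$. Adding a uniform point of $\Lambda_1/\Lambda_2$ makes it uniform modulo the coarse lattice $\Lambda_2$, and only permutes the common index in a way known to the decoders.

### Fundamentals on Fisher Information

The score of a vector $A\in\mathbb R^n$ with density $f$ is $\xi=\nabla\log f(A)$, and $J(A)=\|\xi\|^2$. For a Gaussian law $\gamma$, let $D(\mu\|\gamma)$ be the relative entropy and $F(\mu\|\gamma)=\int|\nabla\log(d\mu/d\gamma)|^2d\mu$ the relative Fisher information. We use the following standard facts for laws with finite second moments.

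- **F1.** If $J(A)<\infty$, then $\mathbb E\xi=0$ and $\mathbb E\langle\xi,A\rangle=-n$.
- **F2** (Talagrand's inequality and the LSI [15], [16]). If $\gamma$ has covariance $\sigma^2I$, then $W_2^2(\mu,\gamma)\le2\sigma^2D(\mu\|\gamma)\le\sigma^4F(\mu\|\gamma)$.
- **F3** (HWI inequality [15, Ch. 20]). $D(\mu\|\gamma)\le D(\mu'\|\gamma)+W_2(\mu,\mu')\sqrt{F(\mu\|\gamma)}$.
- **F4** (de Bruijn and Blachman–Stam [17]). For $s>0$, $\frac d{ds}h(A+G_s)=\frac12J(A+G_s)$, and $n/J(A+G_s)-s$ is nondecreasing.
- **F5** ([16]). Let $\gamma=\mathcal N(0,I)$, and let $\mu_t$ be the law of $e^{-t}A+G_{1-e^{-2t}}$. For $t>0$, its relative entropy and relative Fisher information satisfy $D_t'=-F_t$ and $F_t'=-2F_t-2K_t$, where $K_t=\int|\nabla^2\log(d\mu_t/d\gamma)|_{\rm HS}^2\,d\mu_t$. Also $F_t\le F_0$.
- **F6** (I-MMSE relation [18]). $\|A-\mathbb E[A\mid A+G_s]\|^2\le2s\,I(A;A+G_s)$.
- **F7** (Gaussian rate-distortion bound). If $Z\sim\mathcal N(0,I)$ and $I(Z;B)\le n\delta$, then $\|\mathbb E[Z\mid B]\|^2\le n(1-e^{-2\delta})$.

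## III. Largest Rate in Each Direction

Define
$$q_{12}=\frac{1+S_1}{e^{2\kappa C_2}-1},\qquad q_{21}=\frac{1+S_2}{e^{2\kappa C_1}-1}.$$
These are the quantization noise powers of CF in the two directions. We call $1+q_{12}$ the effective noise power from T₁ to T₂.

**Theorem 1.** *Under a.1 to a.4, suppose that*
$$S_1\ge1000(1+q_{12}),\qquad L\ge120(1+q_{12}).$$
*Then the largest value of $R_{12}$ in the capacity region is*
$$\alpha\,\mathsf C\Big(\frac{S_1}{1+q_{12}}\Big).\tag{1}$$
*The same holds with the indices exchanged.*

When $S_1\ge S_2$ and $C_1\ge C_2$, (1) is exactly the rate $R_{12}$ of [1, Theorem 1]. Theorem 1 follows from the next inequality.

**Theorem 2.** *Let $X\in\mathbb R^n$ satisfy $\|X\|^2\le nS$. Let $X$, $T\sim\mathcal N(0,LI)$ and $Z\sim\mathcal N(0,\nu I)$ be independent, with $\nu>0$. Put $\Theta=X+T$, and let $V$ be obtained from $\Theta+Z$ through any channel. Suppose that*
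$$\zeta=\mathbb E[Z\mid\Theta,V]/\nu\quad\text{satisfies}\quad\|\zeta\|^2\le nj .$$
*If $Sj\ge1000$ and $Lj\ge120$, then $I(X;V\mid T)\le n\,\mathsf C(Sj)$.*

The quantity $\|\zeta\|^2$ is the average Fisher information that $V$ carries about $\Theta$. Equality holds when $X\sim\mathcal N(0,SI)$ and $V=\Theta+G_{1/j}$.

The idea of the proof is to refine $V$ until the posterior of $\Theta$ is subgaussian. The information is then at most its Gaussian value, minus two penalties for non-Gaussian posteriors, plus an error caused by the non-Gaussianity of $\Theta$. Small penalties force the law of $X$ to be almost invariant under a Gaussian resampling step. This makes the error smaller than the penalties.

### A. Subgaussian Laws

**Lemma 1.** *Let $\gamma=\mathcal N(0,I)$. If $\int e^{\langle\theta,x\rangle}d\mu\le e^{9|\theta|^2/2}$ for all $\theta$, then*
$$D(\mu\|\gamma)\le\Big(\frac12-\frac1{42}\Big)F(\mu\|\gamma).$$

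*Proof.* Assume $F(\mu\|\gamma)<\infty$. The laws $\mu_t$ of F5 satisfy the same hypothesis. Put $\Delta_t=F_t/2-D_t\ge0$, so that $\Delta_t'=-K_t$.

Fix $t>0$ and omit it from the notation. Let $A\sim\mu_t$ and $v=\nabla\log(d\mu_t/d\gamma)(A)$. Let $B=v+2G$, with $G$ an independent standard Gaussian vector, and put $\mathcal I=I(A;B)=I(v;B)$.

Given $B$, the score of $A$ relative to $\gamma$ is $v+\chi$, where $\chi=(\nabla v)^{\mathsf T}G/2$. We have $\mathbb E[\chi\mid A]=0$ and $\|\chi\|^2=K/4$. Averaging the LSI over the conditional laws gives $D+\mathcal I\le(F+K/4)/2$, that is,
$$\mathcal I\le\Delta+K/8.\tag{2}$$

The ordinary conditional score $v+\chi-A$ has conditional mean zero, so $\mathbb E[v\mid B]=\mathbb E[A\mid B]-\mathbb E[\chi\mid B]$. The hypothesis and the Donsker–Varadhan formula give $\|\mathbb E[A\mid B]\|^2\le18\mathcal I$. By F6 and (2),
$$F=\|v\|^2\le8\mathcal I+\big(\sqrt{18\mathcal I}+\sqrt K/2\big)^2\le30.5\,\mathcal I+1.25K\le30.5\,\Delta+5.1K .$$
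The middle step uses $(x+y)^2\le\frac54x^2+5y^2$.

Let $\psi_t=F_t-42\Delta_t$. Whenever $\psi_t>0$, the last display gives $40K_t\ge2.1F_t$. Hence
$$\psi_t'=-2F_t+40K_t\ge0.1F_t\ge0.1\psi_t .$$
A positive value would therefore make $\psi_t$ unbounded, although $\psi_t\le F_0$. Thus $D_t\le(\frac12-\frac1{42})F_0$ for all $t>0$. Let $t\downarrow0$ and use lower semicontinuity of relative entropy. ∎

### B. Refining the Observation

**Lemma 2.** *Let $V$ take finitely many values. Suppose that, given each value, $\Theta$ has a positive smooth density with finite second moment and Fisher information. Let $\xi_V$ be its conditional score.*

*There is a vector $U$, generated from $(\Theta,V)$, with the following properties. Put $W=(V,U)$ and $N=\Theta-U$. Let $\xi_W$ be the score of $\Theta$ given $W$, and put*
$$m=\xi_W+N,\qquad\iota=\|m\|,\qquad J_W=\|\xi_W\|^2 .$$
*Then $\iota<\infty$, $\mathbb E[N\mid W]=0$, $\mathbb E[\xi_W\mid\Theta,V]=\xi_V$, and*
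$$J_W\le\|\xi_V\|^2+\iota^2/64,\tag{3}$$
$$\|N\|^2-n=\iota^2-(J_W-n),\tag{4}$$
$$-h(\Theta\mid W)\le-\tfrac n2\log(2\pi e)+\tfrac12(J_W-n)-\iota^2/42.\tag{5}$$

*Proof.* We use the optimality conditions of rate-distortion theory [19]. Fix a value of $V$. Let $f$ be the conditional density of $\Theta$, and $\varphi$ the density of $\mathcal N(0,9I)$.

Maximize $\int f\log(\beta*\varphi)$ over subprobability measures $\beta$. The objective is finite at a point mass. By Fatou's lemma it is upper semicontinuous in the vague topology, which is compact. A maximizer therefore exists, and it has mass one. Write $g=\beta*\varphi$ for this maximizer. Mixing $\beta$ with a small point mass at $u$ and applying Fatou's lemma gives
$$\int \frac{f(x)\varphi(x-u)}{g(x)}\,dx\le1\quad\text{for every }u.\tag{6}$$
The $\beta$-average of the left side is one, so equality holds $\beta$-almost everywhere.

Given $\Theta=x$, draw $U$ from $\beta(du)\varphi(x-u)/g(x)$. The density of $\Theta$ given $U=u$ is then the integrand in (6). Applying (6) at $u+9\theta$ yields
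$$\mathbb E[e^{\langle\theta,N\rangle}\mid W]\le e^{9|\theta|^2/2}.$$
In particular, $\mathbb E[N\mid W]=0$ and $\|N\|^2\le9n$.

Let $\hat U=\mathbb E[U\mid\Theta,V]$. Since $\nabla\log g(\Theta)=(\hat U-\Theta)/9$,
$$\xi_W=\xi_V+\tfrac19(U-\hat U),\qquad m=(\xi_V+\Theta-\hat U)-\tfrac89(U-\hat U).$$
Both decompositions are orthogonal. Hence $J_W=\|\xi_V\|^2+\|U-\hat U\|^2/81$ and $\iota^2\ge\frac{64}{81}\|U-\hat U\|^2$, which gives (3). Equation (4) follows from F1.

Finally, $\iota^2$ is the average Fisher information of $N$ given $W$, relative to $\mathcal N(0,I)$. Lemma 1 gives
$$-h(\Theta\mid W)+\tfrac n2\log(2\pi)+\tfrac12\|N\|^2\le\big(\tfrac12-\tfrac1{42}\big)\iota^2 .$$
Substituting (4) proves (5). ∎

### C. Proof of Theorem 2

*1) Reductions.* Split $T=T'+T''$ into independent Gaussian parts, with $T'$ of power $120/j$. Replace $T$ by $T'$ and $V$ by $(V,T'')$. This changes neither the mutual information nor $\zeta$, so we may assume $Lj=120$.

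The mutual information is the supremum of its values over finite quantizations of $V$, and quantization cannot increase $\|\zeta\|$. We may therefore assume that $V$ is finite. Each nonzero likelihood $\ell_v(\theta)=\Pr(V=v\mid\Theta=\theta)$ is then positive and smooth, and $\zeta=\nabla\log\ell_V(\Theta)$.

Translate $X$, and the channel with it, so that $\|X\|^2=nS$. Put $\Sigma=S+L$. Rescaling preserves $Sj$ and $Lj$, so we may also assume
$$j+1/\Sigma=1 .$$
Define
$$b=\frac L\Sigma,\quad c=\frac S\Sigma,\quad\sigma^2=b(S+b),\quad a=j+\frac1L,\quad s_0=\frac a{j^2},\quad\lambda=\frac L{S+b},\quad\varepsilon=\frac b{S+b}.$$
Direct calculation gives
$$S+b=1+Sj,\qquad1-ab=cj,\qquad a^2\sigma^2/j^2=s_0+bS+c^2.\tag{7}$$

Let $\xi$ be the unconditional score of $\Theta$. Put $r=\xi+\Theta/\Sigma$ and $\rho=\|r\|$. By F1, $\mathbb E\langle r,\Theta\rangle=0$ and $\|\xi\|^2=n/\Sigma+\rho^2$.

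Apply Lemma 2, generating $U$ from $(\Theta,V)$ with fresh randomness. Then $(X,T)-\Theta-W$ is a Markov chain. Since $\xi_V=\xi+\zeta$ and $\mathbb E[\zeta\mid\Theta]=0$, (3) gives
$$J_W-n\le\rho^2+\iota^2/64.\tag{8}$$

*2) The information bound.* The Markov chain gives
$$I(X;V\mid T)\le I(X;W\mid T)=h(\Theta)-h(T)+h(T\mid W)-h(\Theta\mid W).\tag{9}$$
All these entropies are finite, by (5) and $I(T;W)\le I(\Theta;W)$. Also $h(\Theta)-h(T)\le\frac n2\log(1/b)$.

Define $p\ge0$ by $p^2/2=\mathbb E\,D\big(P_{T\mid W}\,\|\,\mathcal N(bU,\sigma^2I)\big)$. Then
$$h(T\mid W)=\frac n2\log(2\pi\sigma^2)+\frac{\|T-bU\|^2}{2\sigma^2}-\frac{p^2}2.\tag{10}$$

Write $T-bU=(T-b\Theta)+bN$. We have $\|T-b\Theta\|^2=nbS$. Since $\mathbb E[T\mid\Theta]=-L\xi$, we also have $\mathbb E[T-b\Theta\mid\Theta,W]=-Lr$. Moreover,
$$\mathbb E\langle r,N\rangle=\mathbb E\langle r,m\rangle-\mathbb E\langle r,\xi\rangle=\mathbb E\langle r,m\rangle-\rho^2 .$$
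Consequently,
$$\frac{\|T-bU\|^2}{2\sigma^2}=\frac n2+\frac\varepsilon2(\|N\|^2-n)+\lambda\big(\rho^2-\mathbb E\langle r,m\rangle\big).$$
Insert this, (4), (5), (8) and (10) into (9). As $\sigma^2/b=1+Sj$, we obtain
$$I(X;V\mid T)-n\mathsf C(Sj)\le-\frac{p^2}2-\Big(\frac1{42}-\frac1{128}-\frac\varepsilon2\Big)\iota^2+\Big(\frac12+\lambda\Big)\rho^2+\lambda\rho\iota.\tag{11}$$
It remains to bound $\rho$ by the penalties $p$ and $\iota$.

*3) Approximate invariance under resampling.* We show that, for every $s\ge s_0$,
$$W_2\big(X+G_s,\ c\Theta+G_{s+bS}\big)\le\omega:=\frac{\iota+\rho+a\sigma p}j+\iota.\tag{12}$$
If $X$ were $\mathcal N(0,SI)$, then $c\Theta+G_{bS}$ would be a fresh sample from its posterior given $\Theta$.

By Bayes' rule and the Markov chain, the score of $\Theta$ given $(W,X)$ is
$$\xi_W-\frac{\Theta-X}L-\xi=(m-r)-\big(a\Theta-U-X/L\big).$$
Its average Fisher information relative to $\mathcal N\big((U+X/L)/a,\ I/a\big)$ is therefore $\|m-r\|^2$. Apply F2 conditionally. It gives a standard Gaussian vector $G$, independent of $(W,X)$, such that
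$$\|a\Theta-U-X/L-\sqrt a\,G\|\le\iota+\rho .$$
Since $a\Theta-X/L=jX+aT$, it follows that
$$W_2(jX+G_a,\ U-aT)\le\iota+\rho.\tag{13}$$

Next apply F2 to the law of $T$ given $W$. Using $1-ab=cj$, we get
$$W_2\big(U-aT,\ cjU+G_{a^2\sigma^2}\big)\le a\sigma p.\tag{14}$$
Combine (13) and (14), divide by $j$, and use (7):
$$W_2\big(X+G_{s_0},\ cU+G_{c^2+s_0+bS}\big)\le(\iota+\rho+a\sigma p)/j .$$

Finally, F2 applied to $\Theta$ given $W$ gives $W_2(U+G_1,\Theta)\le\iota$. Adding independent noise to both sides cannot increase $W_2$, and $c\le1$. This proves (12).

*4) From invariance to Fisher information.* Let $H(s)$ and $\Phi(s)$ be the relative entropy and relative Fisher information of $X+G_s$ with respect to $\mathcal N(0,(S+s)I)$. Thus
$$\Phi(s)=J(X+G_s)-\frac n{S+s},\qquad\Phi(L)=\rho^2 .$$
By F4, $H'=-\Phi/2$. Also by F4, $d(s)=S+s-n/J(X+G_s)\ge0$ is nonincreasing. Hence
$$\Phi(s)=\frac{n\,d(s)}{(S+s)(S+s-d(s))}$$
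is nonincreasing.

The channel $\theta\mapsto c\theta+G_{s+bS}$ sends $\mathcal N(0,\Sigma I)$ to $\mathcal N(0,(S+s)I)$. By data processing, $c\Theta+G_{s+bS}$ has relative entropy at most $H(L)$ with respect to the latter law. Now F3 and (12) give
$$y(s):=H(s)-H(L)\le\omega\sqrt{\Phi(s)},\qquad s_0\le s\le L .$$

Suppose $\rho>0$. Monotonicity of $\Phi$ gives $y(s)\ge(L-s)\rho^2/2$. For $s<L$,
$$(1/y)'=\frac{\Phi}{2y^2}\ge\frac1{2\omega^2},$$
so $y(s)\le2\omega^2/(s-s_0)$. Comparing the two bounds at $s=(s_0+L)/2$ yields
$$(L-s_0)\rho\le4\omega.\tag{15}$$
This also holds if $\rho=0$.

*5) The constants.* From $Lj=120$, $Sj\ge1000$ and the normalization,
$$\frac1j\le\frac{1121}{1120},\quad120\le L\le120.11,\quad\frac aj=\frac{121}{120},\quad s_0\le1.01,$$
$$\sigma^2\le120,\quad\lambda\le0.12,\quad\varepsilon\le0.00011 .$$
Thus $\omega\le2.001\iota+1.001\rho+11.05p$, and (15) implies
$$\rho\le0.07\iota+0.39p .$$
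The right side of (11) is therefore at most
$$-0.5p^2-0.0159\iota^2+0.62\rho^2+0.12\rho\iota\le-0.405p^2+0.081p\iota-0.0044\iota^2 .$$
This is nonpositive, because $0.081^2<4(0.405)(0.0044)$. ∎

### D. Rate Analysis

For a given code, put
$$\Theta=X_1+X_2+T,\qquad V_i=(Y_i,\Omega),\qquad\delta_i=I(Z;V_i\mid\Theta)/n_1 .$$

**Lemma 3.** *For codes with vanishing error probability,*
$$R_{12}\le\alpha(\kappa C_2-\delta_2)+o(1).\tag{16}$$
*If $q>0$ satisfies $\delta_2\le\mathsf C(1/q)$, $S_1\ge1000(1+q)$ and $L\ge120(1+q)$, then also*
$$R_{12}\le\alpha\,\mathsf C\Big(\frac{S_1}{1+q}\Big)+o(1).\tag{17}$$
*The same holds with the indices exchanged.*

*Proof.* Fano's inequality gives $nR_{12}\le I(X_1;V_2\mid X_2,T)+o(n)$. By the Markov chain $(X_1,X_2,T)-\Theta-Y-V_2$,
$$I(X_1;V_2\mid X_2,T)\le I(\Theta;V_2)=I(Y;V_2)-n_1\delta_2\le n_2C_2-n_1\delta_2 .$$
This proves (16).

For (17), apply Theorem 2 with $X=X_1$ and $V=(V_2,X_2)$. Since $X_2$ is independent of $(X_1,T,Z)$, this $V$ is the output of a channel with input $X_1+T+Z$. Its Fisher information is $\|\mathbb E[Z\mid\Theta,V_2]\|^2$. By F7, this is at most $n_1/(1+q)$. Take $j=1/(1+q)$. ∎

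*Proof of Theorem 1.* For every $q>0$,
$$\mathsf C(1/q)+\mathsf C\Big(\frac{S_1}{1+q}\Big)=\mathsf C\Big(\frac{1+S_1}q\Big).\tag{18}$$
At $q=q_{12}$ the right side equals $\kappa C_2$. If $\delta_2>\mathsf C(1/q_{12})$, then (16) gives the bound (1). Otherwise (17) gives it.

For achievability, use a Gaussian codebook at T₁ and Wyner–Ziv coding at the relay, with test channel $Y+G_q$ and side information $(X_2,T)$. The description rate is the right side of (18). Any $q>q_{12}$ is therefore feasible, and the resulting rates approach (1). ∎

*Remark 1.* The converse does not use the order of the two phases, and CF can be run block by block. The proof therefore also covers the full-duplex two-hop channel of [4, Model 1] with i.i.d. Gaussian interference of power $L$. Let the hop SNRs be $S$ and $s$, and put $q=(1+S)/s$. If $S\ge1000(1+q)$ and $L\ge120(1+q)$, the capacity is $\mathsf C\big(Ss/(1+S+s)\big)$.

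## IV. Capacity Region for Equal Downlinks

Suppose that $C_1=C_2=C$ and $S_1\ge S_2$. Then $q_{21}\le q_{12}$.

**Theorem 3.** *Under a.1 to a.4, with these equal downlinks, suppose that $S_2\ge1000(1+q_{12})$ and $L\ge120(1+q_{12})$. The capacity region consists of the nonnegative pairs satisfying*
$$R_{12}\le\alpha\big(\kappa C-\mathsf C(1/q)\big),\qquad R_{21}\le\alpha\,\mathsf C\Big(\frac{S_2}{1+q}\Big)\tag{19}$$
*for some $q\in[q_{21},q_{12}]$.*

The point $q=q_{12}$ is the corner of the region in [1, Theorem 1] for the given $\alpha$. That corner is thus on the boundary of the capacity region. If $S_1=S_2$, the region of [1] is the capacity region. If $S_1>S_2$, (19) describes every possible improvement.

### A. Converse

Equal downlinks give $\delta_1=\delta_2$. Write this value as $\mathsf C(1/q)$, with $q\in(0,\infty]$. There are three cases, each up to $o(1)$.

- If $q>q_{12}$, apply (17) to both users with parameter $q_{12}$. By (18), this gives (19) at $q_{12}$.
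- If $q_{21}\le q\le q_{12}$, apply (16) to $R_{12}$ and (17) to $R_{21}$.
- If $q<q_{21}$, apply (16) to both users. Both rates are at most $\alpha(\kappa C-\mathsf C(1/q_{21}))$, which gives (19) at $q_{21}$.

The union in (19) is closed, so the converse follows.

### B. Achievability

The noisy network coding theorem for the TWRC [20] achieves all pairs with
$$R_{12}<I(X_1;Y_2,\hat Y\mid X_2,X_R,Q),$$
$$R_{12}<I(X_1,X_R;Y_2\mid X_2,Q)-I(Y;\hat Y\mid X_1,X_2,X_R,Y_2,Q),$$
and the two symmetric inequalities. Here the variables are single letters, the inputs are independent given $Q$, and $\hat Y$ is generated from $(Y,X_R,Q)$.

Let $Q$ indicate the phase, and use Gaussian inputs. In the multiple-access phase, regard $T$ as the output at both terminals and take $\hat Y=Y+G_q$. In the broadcast phase, take $\hat Y$ constant. The terminal encoders ignore their outputs, so all multiple-access uses can be scheduled first. The bounds become
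$$R_{12}<\alpha\min\Big\{\mathsf C\Big(\frac{S_1}{1+q}\Big),\ \kappa C-\mathsf C(1/q)\Big\},$$
and likewise for $R_{21}$ with $S_2$. By (18), they reduce to (19) for $q\in[q_{21},q_{12}]$. This proves Theorem 3. ∎

### C. Modulo Dithers

For the kind of relay used in [1], the error term $\rho$ is absent and the SNR threshold drops.

**Proposition 1.** *For modulo-dithered relays, the converse parts of Theorems 1 and 3 hold with $1000$ replaced by $30$, and with no condition on $L$.*

*Proof.* Let $\tilde Y$ be a uniform vector on the cell of $\Lambda$ plus $G_{n_1}$, independent of $(X_1,X_2,Z)$. Put $\tilde\Theta=\tilde Y-Z$ and realize the dither as
$$T=(\tilde\Theta-X_1-X_2)\bmod\Lambda .$$
It is uniform and independent of $(X_1,X_2,Z)$, as required. The relay acts on $\tilde Y\bmod\Lambda$, so $(\tilde\Theta,V_2)$ is independent of $(X_1,X_2)$.

Redefine $n_1\delta_i=I(Z;V_i\mid\tilde\Theta)$. Then
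$$I(X_1;V_2\mid X_2,T)\le I(\tilde\Theta;V_2)=I(\tilde Y;V_2)-n_1\delta_2,$$
so (16) holds.

The score of $\tilde\Theta$ given $V_2$ is $\mathbb E[Z\mid\tilde\Theta,V_2]$, and $I(Z;\tilde\Theta)\le n_1\mathsf C(1/n_1)$. If $\delta_2\le\mathsf C(1/q)$, F7 bounds the squared norm of this score by $n_1j$, where $1/(1+q)\le j\le1/(1+q)+o(1)$.

Suppose $S_1j\ge30$. Quantize $V_2$ as before, rescale so that $j=1$, and apply Lemma 2 to $(\tilde\Theta,V_2)$. The resulting $(W,N)$ is independent of $X_1$. With $\eta=1/(1+S_1)\le1/31$ in the new scale,
$$\begin{aligned}I(X_1;V_2,\tilde\Theta-X_1)&\le h(N-X_1)-h(\tilde\Theta\mid W)\\&\le n_1\mathsf C(S_1)+\tfrac\eta2(\|N\|^2-n_1)+\tfrac12(J_W-n_1)-\tfrac1{42}\iota^2\\&\le n_1\mathsf C(S_1)+\Big(\frac\eta2+\frac{1-\eta}{128}-\frac1{42}\Big)\iota^2 .\end{aligned}$$
The last coefficient is negative. Before quantization, the left side is at least $I(X_1;V_2\mid X_2,T)$. Undoing the scaling gives (17) whenever $S_1\ge30(1+q)$. The two converses used only (16) and (17). ∎

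## V. Numerical Results

**Symmetric links.** Let $\alpha=1/2$ and let all four links have SNR $S$. For $S\ge2001$ and $L\ge241$, the capacity in each direction is
$$\frac14\log\Big(1+\frac{S^2}{1+2S}\Big).$$
For modulo-dithered relays this holds once $S\ge61$, about 18 dB. Without a dither, lattice decoding achieves $\frac14\log(\frac12+S)$ [2], [3]. The price of the dither therefore tends to 3 dB, whatever codes the terminals use.

**Unequal uplinks.** Take $\alpha=1/2$, $S_1=4\cdot10^4$, $S_2=s_1=s_2=10^4$ and $L\ge601$. In bits, the curved boundary of the capacity region runs from the point $(3.24,2.74)$ of [1] to $(3.07,3.07)$. The cut-set bound allows $(3.32,3.32)$.

**The dither condition has the right order.** Let $S_1=S_2=S$ and $C_1=C_2=C$. Put $q=q_{12}$ and assume $S\ge1000(1+q)$. Lattice decoding with $T+Z$ treated as noise achieves the equal rate
$$\min\Big\{\frac\alpha2\log\Big(\frac12+\frac S{1+L}\Big),\ (1-\alpha)C\Big\}.$$
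This exceeds (1) whenever $1+L\le0.999(1+q)$. On the other hand, CF is optimal whenever $1+L\ge121(1+q)$. The ratio between these two levels does not depend on $S$.

**An SNR condition is necessary.** Let $\alpha=1/2$ and let all link SNRs equal $S\to0$. Then (1) is asymptotic to $S^2/4$. Using only a fraction $S$ of each phase, at SNR one, achieves $(S/4)\log(4/3)$ under the same power constraints, for every $L$.

## VI. Conclusion

At high SNR, a Gaussian dither that exceeds the effective noise by a fixed factor makes compress-and-forward optimal in each direction, over all terminal codebooks and all relay maps. For equal downlinks the whole capacity region follows. Under the conditions of Theorem 3, the corner point of [1] can be improved only by letting the terminal encoders use the dither, or by weakening or removing it at the relay.

The constants 1000, 120 and 30 are not claimed to be sharp. The capacity below these thresholds, and the full tradeoff between the two rates for unequal downlinks, are not determined here.
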